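# Dimension-Free Iteration Bounds for a Semismooth Least Squares Formulation of Mixed Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kanzow and Petra write the mixed complementarity problem as a box constrained system $\Phi(x)=0$. They show that a projected Levenberg-Marquardt trust region method converges quadratically near a solution where all generalized Jacobians have full rank. For the same system, we give a trust region method with a global, nonasymptotic guarantee. Suppose that, along the iterates, the data are bounded and the Jacobian is Lipschitz, with constant $K$. Then, within $C\delta^{-2}+\log_2\log_2(1/\varepsilon)$ iterations, the method reduces the residual by the factor $\varepsilon$ or finds a point where the projected gradient is at most $\delta$ times the residual. No rank, monotonicity or nondegeneracy condition is needed, and $C$ depends only on $K$ and two fixed parameters. Each of these iterations uses one function and Jacobian evaluation and at most $C\delta^{-2}n^3\log(n/\delta)$ exact real operations, however small $\varepsilon$ is. Q-quadratic convergence follows under a gradient error bound, which locally is strictly weaker than the full rank condition. We also show that the original method, with standard parameters, can need asymptotically $n\log_2\log_2(1/\varepsilon)$ iterations on well-conditioned strongly monotone linear problems.

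**Keywords:** Complementarity problems, semismooth least squares, trust region methods, worst-case complexity, degeneracy, quadratic convergence.

## 1 Introduction

Let $\mathcal B=[l,u]\subseteq\mathbb R^n$ be a box with $-\infty\le l_i<u_i\le+\infty$, and let $F$ map a neighbourhood of $\mathcal B$ into $\mathbb R^n$. The mixed complementarity problem asks for $x^*\in\mathcal B$ with $F(x^*)^T(x-x^*)\ge0$ for all $x\in\mathcal B$. Kanzow and Petra [11, 12] turn it into an overdetermined semismooth system

$$\Phi(x)=0,\qquad x\in\mathcal B, \tag{1}$$

whose merit function $\Psi:=\frac12\|\Phi\|^2$ is continuously differentiable. The KKT points of $\min_{\mathcal B}\Psi$ are the zeros of

$$d(x):=P(x-\nabla\Psi(x))-x,$$

where $P$ is the projection onto $\mathcal B$.

The main result of [12], its Theorem 5.3, concerns a globalized projected Levenberg-Marquardt method. If an accumulation point $x^*$ solves (1) and all matrices in $\partial\Phi(x^*)$ have full rank, then the whole sequence converges to $x^*$. With suitable parameters the rate is Q-superlinear, and it is Q-quadratic when $F'$ is locally Lipschitz. The theorem does not say when the fast phase starts. We shall see that nearly degenerate components can delay it for arbitrarily long.

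We replace this asymptotic statement, for the complementarity system (1), by a global one. Assume that the data are bounded and $F'$ is Lipschitz along the iterates, with constant $K$ (Assumption (B) below). Our method then reaches an iterate with

$$\|\Phi(x^k)\|\le\varepsilon\|\Phi(x^0)\|\qquad\text{or}\qquad\|d(x^k)\|\le\delta\|\Phi(x^k)\| \tag{2}$$

within $C\delta^{-2}+\log_2\log_2(1/\varepsilon)$ iterations, and the cost of an iteration is bounded independently of $\varepsilon$ (Theorem 4.4). The constant $C$ depends on the problem only through $K$.

If also $\|\Phi\|\le K\|d\|$ at the iterates, the convergence is Q-quadratic with a constant of the same kind (Theorem 5.1). A local version of this inequality gives the conclusions of [12, Theorem 5.3] for our method (Theorem 5.3). That version follows from the full rank condition, but it can also hold at nonisolated degenerate solutions.

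The closest global result that we know is due to Ueda and Yamashita [21]. For a nonsmooth Levenberg-Marquardt method applied to complementarity problems, they need $O(\varepsilon^{-2})$ iterations to obtain $\|\nabla\Psi\|\le\varepsilon$, and $O(\log\varepsilon^{-1})$ iterations for uniform P-functions. Theorem 4.4 has the former order for the stronger test (2), and Section 6 improves the latter order to $\log\log\varepsilon^{-1}$. Tests of the form (2) come from Cartis, Gould and Toint [1]. For smooth systems, Nesterov [16] combines a global bound with a quadratic final phase.

Fast local convergence to nonisolated solutions is known under an error bound together with smoothness [13], uniform semismoothness [2], or further structural conditions such as the piecewise error bound [5, 9]. The recent semilocal theorem of Roubal [17] for mixed complementarity problems assumes nonsingular principal submatrices. Its threshold depends on how well the candidate solutions of different active sets are separated.

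Like the Josephy-Newton method [10] and the PATH solver [4], we linearize $F$ rather than $\Phi$. This is the classical way to obtain constants that do not depend on degeneracy. However, the resulting affine problem may have no solution, and it is NP-hard in general. Even for sufficient matrices, the interior point bounds depend on the encoding length [15].

Our main tool avoids solving that problem. For an arbitrary affine problem, it finds an exact solution or a point that is stationary relative to its residual, in a number of operations that does not depend on how small this residual is. It borrows three ideas: identification of active constraints by the residual [6], the skipping of scales used in linear programming [19, 22], and bases of locally maximal volume [14, 18].

Section 2 recalls the reformulation and estimates the linearization error. Section 3 treats the subproblem. Global and local convergence are the subjects of Sections 4 and 5. Section 6 applies the results to P-functions and proves lower bounds for the method of [12]. Section 7 lists some limitations.

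Concerning notation, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, $\mathbf e_i$ is a unit vector, $a_+:=\max\{a,0\}$, and $\partial$ is Clarke's generalized Jacobian. An *operation* is an exact arithmetic operation, comparison or square root. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and on the parameters $\lambda$ and $\Lambda_{-1}$ introduced below. Their values may change from line to line.

## 2 The Reformulation and Its Linearization

The following assumption is in force throughout.

**(A)** $F$ is continuously differentiable on an open set containing $\mathcal B$.

Fix $\lambda\in(0,1]$ and let $\phi(a,b):=\sqrt{a^2+b^2}-a-b$. The mapping of [12] is $\Phi(x)=\Theta(x,F(x))$, where $\Theta(x,y)\in\mathbb R^{2n}$ is defined as follows, with $a:=x_i-l_i$ and $b:=u_i-x_i$.

| finite bounds | $\Theta_i(x,y)$ | $\Theta_{n+i}(x,y)$ |
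|---|---|---|
| $l_i$ only | $\lambda\phi(a,y_i)$ | $(1-\lambda)a_+(y_i)_+$ |
| $u_i$ only | $-\lambda\phi(b,-y_i)$ | $(1-\lambda)b_+(-y_i)_+$ |
| both | $\lambda\phi(a,\phi(b,-y_i))$ | $(1-\lambda)\big(a_+(y_i)_++b_+(-y_i)_+\big)$ |
| none | $-\lambda y_i$ | $-(1-\lambda)y_i$ |

It is known that $\Phi$ is semismooth and that $\nabla\Psi(x)=H^T\Phi(x)$ for every $H\in\partial\Phi(x)$ [11, 12]. Put $\psi:=\frac12\|\Theta\|^2$, and define the natural residual by

$$N(x,y):=x-P(x-y),\qquad N_i(x,y)=\operatorname{median}\{x_i-l_i,\;x_i-u_i,\;y_i\}.$$

For $\beta\ge1$, let $Q_\beta$ be the convex set of all $(x,y)\in\mathcal B\times\mathbb R^n$ for which every finite number among $|y_i|$, $x_i-l_i$ and $u_i-x_i$ is at most $\beta$.

**Lemma 2.1** *The following statements hold on $Q_\beta$, with a constant $C_\beta$ that depends only on $\beta$.*

*(a) $\frac\lambda3\|N\|\le\|\Theta\|\le12\beta\|N\|$.*

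*(b) $\Theta$ and $\nabla\psi$ are Lipschitz with constant $C_\beta$.*

*(c) The vectors $p:=\nabla_x\psi$ and $q:=\nabla_y\psi$ satisfy $p_iN_i\ge0$, $q_iN_i\ge0$ and $\frac{\lambda^2}9|N_i|\le|p_i|+|q_i|\le C_\beta|N_i|$.*

**Proof.** By separability, it is enough to consider one pair $(x_i,y_i)$. Note that $N_i$ lies between $0$ and $y_i$.

We have $\phi(a,b)=-\gamma\min\{a,b\}$ for some $\gamma\in[2-\sqrt2,2+\sqrt2]$, see [20]. Away from the origin, $-\nabla\phi$ has nonnegative entries whose sum lies in the same interval. Applying these facts once or twice gives

$$\Theta_i=-\lambda\gamma_iN_i,\qquad\nabla\Theta_i=-\lambda(\alpha_i,\alpha_i'),\qquad\alpha_i,\alpha_i'\ge0,\qquad\gamma_i,\ \alpha_i+\alpha_i'\in[\tfrac13,12].$$

The gradient formula holds except at $(l_i,0)$ and $(u_i,0)$, where $\Theta_i=0$.

Writing each product as minimum times maximum shows that $|\Theta_{n+i}|\le(1-\lambda)\beta|N_i|$. The function $\Theta_{n+i}$ is $2\beta$-Lipschitz, and both partial derivatives of $\Theta_{n+i}^2$ vanish or have the sign of $y_i$. This proves (a), (c) and the first part of (b).

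Next, $\|\nabla^2\phi(v)\|=1/\|v\|$. For each argument $v$ of $\phi$ that occurs in $\Theta_i$, we have $|\Theta_i|\le12\|v\|$. For the inner argument of the nested formula, this follows from $|\Theta_i|\le12|y_i|$. Hence the Hessian of $\Theta_i^2$ is bounded by an absolute constant away from the two exceptional points, and its gradient is continuous at those points. Finally, $\Theta_{n+i}^2$ is $(1-\lambda)^2$ times $y_i^2$, $a^2(y_i)_+^2$, $b^2(-y_i)_+^2$, or the sum of the last two. These functions have Lipschitz gradients on $Q_\beta$. □

For a fixed $x\in\mathcal B$, we define the model

$$G(w):=F(x)+F'(x)(w-x),\qquad\rho(w):=\|\Theta(w,G(w))\|,\qquad d_G(w):=P\big(w-\nabla(\tfrac12\rho^2)(w)\big)-w.$$

Thus $\rho(x)=\|\Phi(x)\|$ and $d_G(x)=d(x)$. For $K\ge1$, we call $x$ *$K$-bounded* if

$$\|\Phi(x)\|\le K,\qquad\|F'(x)\|\le K,\qquad(x,F(x))\in Q_K.$$

**Lemma 2.2** *Let $x$ be $K$-bounded. There is a constant $L\ge1$, depending only on $K$ and $\lambda$, with the following properties.*

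*(a) $\nabla(\frac12\rho^2)$ is $L$-Lipschitz on $\{w\in\mathcal B:\|w-x\|\le3\}$.*

*(b) Let $z\in\mathcal B$ with $s:=\|z-x\|\le2$, and let $\|F'(w)-F'(x)\|\le\omega\le1$ on the segment $[x,z]$. Then*

$$\big|\|\Phi(z)\|-\rho(z)\big|\le L\omega s,\qquad\|d(z)-d_G(z)\|\le L\omega\big(s+\|\Phi(z)\|\big).$$

**Proof.** The pairs $(w,G(w))$ and $(z,F(z))$ lie in $Q_{5K}$, and $\|F(z)-G(z)\|\le\omega s$. So (a) and the first estimate in (b) follow from Lemma 2.1(b).

Let $(p,q)$ and $(p',q')$ be the values of $\nabla\psi$ at $(z,F(z))$ and $(z,G(z))$. Then

$$\nabla\Psi(z)-\nabla(\tfrac12\rho^2)(z)=(p-p')+F'(x)^T(q-q')+(F'(z)-F'(x))^Tq.$$

Lemma 2.1 bounds the first two terms by $C\omega s$ and gives $\|q\|\le C\|\Phi(z)\|$. Since $P$ is nonexpansive, the second estimate follows. □

## 3 A Finite Method for the Subproblem

In this section we fix $x\in\mathcal B$, a radius $t\in(0,1]$ and a number $\Lambda\ge1/\lambda$, and we write $r:=\|\Phi(x)\|$. A point $w\in\mathcal B$ is called *critical* if

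$$\Lambda\|d_G(w)\|\le\rho(w).$$

Every zero of $\rho$ is critical. We look for a critical point by means of two kinds of steps.

A *descent step* from a noncritical $w$ leads to $w^+:=w+\tau d_G(w)\in\mathcal B$. The step size starts at $\min\{1,t/\|d_G(w)\|\}$ and is halved until

$$\rho(w^+)^2\le\rho(w)^2-\tau\|d_G(w)\|^2.$$

The derivative of $\rho^2$ along $d_G(w)$ is at most $-2\|d_G(w)\|^2$, so this rule is well defined. It yields

$$\rho(w)-\rho(w^+)\ge\frac{\tau\|d_G(w)\|^2}{2\rho(w)}\ge\frac{\|w^+-w\|}{2\Lambda}. \tag{3}$$

Descent steps alone need not reach a critical point in finite time. We therefore add *jumps*. Let $\beta\ge1$ be minimal with $(x,F(x))\in Q_\beta$, and compute

$$\mu:=1+\|F'(x)\|_F,\qquad\Gamma:=24n\mu^2(\beta+2\mu),\qquad\kappa:=\frac1{10n\Lambda\Gamma},\qquad\theta:=\frac\kappa{12n^2}.$$

Denote by $h_j$ the finite functions among $w_i-l_i$, $w_i-u_i$ and $G_i(w)/\mu$. There are at most $3n$ of them. They are affine, and their gradients $a_j$ satisfy $\|a_j\|\le1$.

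Given an index set $E$, the *candidates* are the vectors $a_j$ with $j\in E$ and the vectors $\kappa\mathbf e_1,\dots,\kappa\mathbf e_n$. A *dominant basis* for $E$ is a basis of $\mathbb R^n$, made of candidates, in which every candidate has all its coordinates in $[-2,2]$. The proof of Theorem 3.5 shows how to find one. Given such a basis and a point $w$, the *jump target* is the solution $y$ of

$$h_j(y)=0\quad\text{if }a_j\text{ is in the basis},\qquad y_i=w_i\quad\text{if }\kappa\mathbf e_i\text{ is in the basis}. \tag{4}$$

**Algorithm 3.1** (Subproblem Solver)

(S.1) Starting from $w:=x$, take descent steps until $w$ is critical, or $\|w-x\|\ge t$, or $\rho(w)\le\min\{r,t/\Lambda\}/(24n^2)$. If one of the first two conditions holds, return $z:=w$. Otherwise set $w^0:=w$ and $m:=0$.

(S.2) Put $\rho_m:=\rho(w^m)$ and $E_m:=\{j:|h_j(w^m)|\le36n^2\Lambda\rho_m\}$. Find a dominant basis for $E_m$ and the jump target $y^m$ of $w^m$.

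(S.3) If $\|y^m-w^m\|\le9n^2\Lambda\rho_m$ and $\rho(Py^m)\le\rho_m$, accept the jump and set $v^m:=Py^m$. Otherwise set $v^m:=w^m$.

(S.4) Starting from $w:=v^m$, take descent steps until $w$ is critical or $\rho(w)\le\theta\rho(v^m)$. If $w$ is critical, return $z:=w$. Otherwise set $w^{m+1}:=w$, increase $m$ by one, and go to (S.2).

We call a pass through (S.2)–(S.4) a *stage*. Our first lemma limits how far the algorithm can still move.

**Lemma 3.2** *Every point that the algorithm visits from $v^m$ on lies within $3\Lambda\rho(v^m)$ of $v^m$ and within $12n^2\Lambda\rho_m$ of $w^m$. Moreover, $E_{m+1}\subseteq E_m$.*

**Proof.** By (3), the descent steps of stage $m$ have total length at most $2\Lambda\rho(v^m)$. For $i\ge1$, stage $m+i$ has length at most $11n^2\Lambda\rho_{m+i}\le11n^2\Lambda\theta^i\rho(v^m)$. Since $11n^2\theta/(1-\theta)\le1$, the first bound follows. Adding the length of the jump gives the second.

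If $j\notin E_m$, then $|h_j(w^{m+1})|>24n^2\Lambda\rho_m\ge36n^2\Lambda\rho_{m+1}$, so $j\notin E_{m+1}$. □

In particular, every point $w$ visited from $w^0$ on satisfies

$$\|w-w^0\|\le\tfrac12\min\{\Lambda r,t\},\qquad\|w-x\|\le\tfrac32t. \tag{5}$$

Next we show that the functions indexed by $E_m$ control the residual near $w^m$.

**Lemma 3.3** *The set $E_m$ is nonempty. If $\|y-w^m\|\le9n^2\Lambda\rho_m$, then*

$$\rho(Py)\le\Gamma\max_{j\in E_m}|h_j(y)|.$$

**Proof.** Write $N_G(w):=N(w,G(w))$ and fix $i$. Call one of the three functions $w_i-l_i$, $w_i-u_i$, $G_i(w)$ *large* if it is infinite or if its index is not in $E_m$.

At $w^m$, a large function has modulus greater than $36n^2\Lambda\rho_m$. The median of the three has modulus at most $3\rho_m/\lambda\le3\Lambda\rho_m$ by Lemma 2.1(a). Hence at most one large function is positive and at most one is negative. In particular, $E_m\ne\emptyset$.

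The large functions have the same signs at $y$ as at $w^m$. If the remaining values at $y$ are replaced by zero, the median therefore becomes zero. The median is 1-Lipschitz for the maximum norm. With $\bar h:=\max_{j\in E_m}|h_j(y)|$, we obtain $\|N_G(y)\|\le\sqrt n\,\mu\bar h$.

The map $N_G$ is $\mu$-Lipschitz, and $\|Py-y\|\le\|N_G(y)\|$ because $y-N_G(y)\in\mathcal B$. Thus $\|N_G(Py)\|\le2n\mu^2\bar h$. By (5), $\|Py-x\|\le\frac32t+\frac9{24}t\le2$, so $(Py,G(Py))\in Q_{\beta+2\mu}$. Lemma 2.1(a) completes the proof. □

The following lemma is the reason for finite termination. It needs no assumption on $F'(x)$, and the affine problem need not be solvable.

**Lemma 3.4** *If stage $m$ produces $w^{m+1}$, then $E_{m+1}\ne E_m$. Consequently, there are at most $3n$ stages.*

**Proof.** Suppose that $E_{m+1}=E_m$. Put $w:=w^{m+1}$, $y:=y^m$ and $\sigma:=3\Lambda\rho(v^m)$. Since $v^m$ is not critical, $\sigma>0$. For $j\in E_m$ we have

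$$|h_j(w)|\le36n^2\Lambda\theta\rho(v^m)=\kappa\sigma.$$

We claim that $|b^T(w-y)|\le\kappa\sigma$ for each basis vector $b$. If $b=a_j$, this holds because $h_j(y)=0$. If $b=\kappa\mathbf e_i$, then $y_i=w_i^m\in[l_i,u_i]$. Hence $y_i=v_i^m$ whether or not the jump was accepted, and Lemma 3.2 gives $|w_i-y_i|\le\sigma$.

By dominance, $|b^T(w-y)|\le2n\kappa\sigma$ for every candidate $b$. Therefore

$$\|w-y\|\le2n^{3/2}\sigma,\qquad\max_{j\in E_m}|h_j(y)|\le3n\kappa\sigma. \tag{6}$$

If the jump was rejected, then $v^m=w^m$, and so

$$\|y-w^m\|\le(2n^{3/2}+1)\sigma\le9n^2\Lambda\rho_m.$$

If it was accepted, the same bound holds by (S.3). In both cases, Lemma 3.3 and (6) yield

$$\rho(Py)\le9n\kappa\Lambda\Gamma\rho(v^m)=\tfrac9{10}\rho(v^m)\le\rho_m.$$

So both tests in (S.3) were passed, and $v^m=Py$. The last estimate now contradicts $\rho(v^m)>0$.

The nonempty sets $E_m$ thus decrease strictly, and $|E_0|\le3n$. □

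We can now summarize the properties of the subproblem solver.

**Theorem 3.5** *Let $x$ be $K$-bounded and not critical, and put $\hat\Lambda:=\max\{\Lambda,r/t\}$. Algorithm 3.1 returns a point $z\in\mathcal B$ after at most $C\hat\Lambda^2n^3\log(2n\hat\Lambda)$ operations. Moreover:*

*(a) $\|z-x\|\le2t$ and $\|z-x\|\le3\Lambda(r-\rho(z))$.*

*(b) If $\|z-x\|<t$, then $z$ is critical.*

*(c) $r-\rho(z)\ge\dfrac{\|d(x)\|}{2r}\min\Big\{\dfrac{\|d(x)\|}{2L},\,t\Big\}$.*

**Proof.** By (S.1) and (5), all points tried in descent steps lie within distance $3$ of $x$. By Lemma 2.2(a), every trial step size $\tau\le1/L$ is accepted. Hence $\tau\ge\min\{1/(2L),t/\|d_G(w)\|\}$, and a descent step costs at most $Cn^2$ operations. Applying (3) to the first step gives (c), since $\rho$ never increases.

For every descent step, (3) and $\|d_G(w)\|>\rho(w)/\Lambda$ give

$$\rho(w)-\rho(w^+)\ge\min\Big\{\frac{\rho(w)}{4L\Lambda^2},\frac t{2\Lambda}\Big\}\ge\frac{\rho(w)}{4L\hat\Lambda^2}.$$

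Since $\mu\le1+\sqrt nK$ and $\beta\le K$, we have $\log(1/\theta)\le C\log(2n\Lambda)$. So (S.1) and each execution of (S.4) take at most $C\hat\Lambda^2\log(2n\hat\Lambda)$ steps. By Lemma 3.4, their total cost is within the stated bound.

It remains to count the work for the bases. Let $W$ have the basis vectors as rows, starting with $W=\kappa I$. We store the coordinates of all candidates, which include $\kappa W^{-1}$. Exchanging one basis vector then costs $O(n^2)$ operations, and so does solving (4). In each stage we make two kinds of exchanges.

First, we remove, one at a time, each basis vector $a_j$ with $j\notin E_m$. The corresponding column $\xi$ of $W^{-1}$ satisfies $a_j^T\xi=1$, so $|\xi_i|\ge n^{-1/2}$ for some $i$. Replacing $a_j$ by $\kappa\mathbf e_i$ multiplies $|\det W|$ by at least $\kappa/\sqrt n$. As the sets $E_m$ are nested, this happens at most $3n$ times in all.

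Second, while some candidate has a coordinate of modulus greater than $2$, we exchange it for the corresponding basis vector. This more than doubles $|\det W|$. By Hadamard's inequality, $|\det W|\le1$ at all times. The total number of these exchanges is therefore at most

$$n\log_2(1/\kappa)+3n\log_2(\sqrt n/\kappa)\le Cn\log(2n\Lambda).$$

When none is possible, the basis is dominant. This proves the operation count.

Statement (b) is immediate from the stopping rules. If $z$ is returned in (S.1), then (a) follows from (3) and the fact that descent steps have length at most $t$. Otherwise $r-\rho(z)\ge r-\rho_0\ge r/2$. Then (3) and (5) give $\|z-x\|\le\frac32t$ and

$$\|z-x\|\le2\Lambda(r-\rho_0)+\tfrac12\Lambda r\le3\Lambda(r-\rho(z)).\qquad\square$$

## 4 The Trust Region Method and Its Global Convergence

We now embed Algorithm 3.1 in a trust region scheme. The scheme does not need to know $K$ or any other problem constant. We write $r_k:=\|\Phi(x^k)\|$.

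**Algorithm 4.1** (Trust Region Method)

(S.0) Choose $x^0\in\mathcal B$ and $\Lambda_{-1}\ge1/\lambda$. Put $\Delta_0:=1$ and $k:=0$.

(S.1) If $d(x^k)=0$, stop.

(S.2) Let $\Lambda_k$ be the first of $\Lambda_{k-1},2\Lambda_{k-1},4\Lambda_{k-1},\dots$ with $2r_k\le\Lambda_k\|d(x^k)\|$. Put $t_k:=\min\{\Delta_k,\sqrt{r_k}\}$.

(S.3) Compute $z^k$ by Algorithm 3.1 with data $x^k,t_k,\Lambda_k$. Put $\operatorname{pred}_k:=r_k-\rho(z^k)$, where $\rho$ is the model at $x^k$.

(S.4) If $r_k-\|\Phi(z^k)\|\ge\frac12\operatorname{pred}_k$, the iteration is *successful*: set $x^{k+1}:=z^k$ and $\Delta_{k+1}:=\min\{1,2\Delta_k\}$. Otherwise set $x^{k+1}:=x^k$ and $\Delta_{k+1}:=t_k/2$.

(S.5) Increase $k$ by one and go to (S.1).

Step (S.2) ensures that $x^k$ is not critical, so Theorem 3.5 applies. An iteration evaluates $F$ and $F'$ at the single new point $z^k$, and $\{r_k\}$ is nonincreasing. Put

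$$s_k:=\|z^k-x^k\|,\qquad\omega_k:=\max_{w\in[x^k,z^k]}\|F'(w)-F'(x^k)\|.$$

Theorem 3.5(a) gives

$$s_k\le\min\{2t_k,\,3\Lambda_kr_k\},\qquad\|x^{k+1}-x^k\|\le6\Lambda_k(r_k-r_{k+1}). \tag{7}$$

**Lemma 4.2** *Let $x^k$ be $K$-bounded and $6L\Lambda_k\omega_k\le1$. Then iteration $k$ is successful. If, in addition, $s_k<t_k$ and $\Lambda_{k+1}=\Lambda_k$, then*

$$r_{k+1}\le6L\Lambda_k\omega_ks_k.$$

**Proof.** By Lemma 2.2(b) and Theorem 3.5(a),

$$\|\Phi(z^k)\|-\rho(z^k)\le L\omega_ks_k\le3L\Lambda_k\omega_k\operatorname{pred}_k\le\tfrac12\operatorname{pred}_k.$$

So the iteration is successful. Under the additional hypotheses, $z^k$ is critical and $2r_{k+1}\le\Lambda_k\|d(z^k)\|$. Lemma 2.2(b) then gives

$$2r_{k+1}\le\rho(z^k)+L\Lambda_k\omega_k(s_k+r_{k+1})\le\tfrac76r_{k+1}+2L\Lambda_k\omega_ks_k.$$

The assertion follows. □

We shall twice use a standard capture argument. Suppose that $\bar x$ is an accumulation point, that $V_k\ge0$ is nonincreasing, and that

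$$\|x^{k+1}-x^k\|\le V_k-V_{k+1}\quad\text{whenever }x^k\text{ lies in a fixed neighbourhood of }\bar x. \tag{8}$$

Then $x^k\to\bar x$. Indeed, choose $k$ with $\|x^k-\bar x\|+V_k-\lim_jV_j$ smaller than a given small radius. By induction, all later iterates stay within that radius of $\bar x$.

Our first theorem is the counterpart of [12, Theorem 4.5].

**Theorem 4.3** *Under (A), every accumulation point $\bar x$ of a sequence generated by Algorithm 4.1 satisfies $d(\bar x)=0$.*

**Proof.** In this proof, constants may depend on $\bar x$. Suppose that $d(\bar x)\ne0$. Then $r_k\ge\|\Phi(\bar x)\|>0$ for all $k$. Near $\bar x$, all points are $K$-bounded for some $K$, and $\|d\|$ is bounded away from zero. For iterates in this neighbourhood, Theorem 3.5(c) gives $\operatorname{pred}_k\ge ct_k\ge cs_k/2$. Hence (8) holds with $V_k=Cr_k$, and $x^k\to\bar x$.

By Lemma 2.2(b) and the local uniform continuity of $F'$, the model error at $z^k$ is $o(t_k)$ as $t_k\to0$. So all late iterations with $t_k$ below a fixed threshold are successful. It follows that $t_k$ is bounded away from zero and that infinitely many iterations are successful. Each late successful iteration lowers $r_k$ by a fixed amount, which is impossible. □

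For a quantitative statement we need bounds on the data.

**(B)** There is $K\ge1$ such that every iterate $x^k$ is $K$-bounded and $\|F'(w)-F'(x^k)\|\le K\|w-x^k\|$ for all $w\in\mathcal B$ with $\|w-x^k\|\le2$.

For example, (B) holds if $F'$ is locally Lipschitz and the level set $\{x\in\mathcal B:\Psi(x)\le\Psi(x^0)\}$ is bounded. The following theorem is our main result.

**Theorem 4.4** *Let (A) and (B) hold, and let $\varepsilon,\delta\in(0,\frac12]$. Algorithm 4.1 produces an iterate satisfying (2) after at most*

$$C\delta^{-2}+\log_2\log_2(1/\varepsilon)$$

*iterations. Each of them needs at most $C\delta^{-2}n^3\log(n/\delta)$ operations, besides one evaluation of $F$ and $F'$. If $F$ is affine, the same holds with $\varepsilon=0$ and without the term $\log_2\log_2(1/\varepsilon)$. The constant $C$ depends only on $K$, $\lambda$ and $\Lambda_{-1}$.*

**Proof.** If the algorithm stops in (S.1), then (2) holds. Suppose that none of $x^0,\dots,x^{\bar k}$ satisfies (2). We bound $\bar k$.

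By (S.2), $\Lambda_k\le\bar\Lambda:=\max\{\Lambda_{-1},4/\delta\}$ for $k\le\bar k$. Call $k<\bar k$ *exceptional* if $\Lambda_{k+1}>\Lambda_k$. There are at most $\log_2\bar\Lambda$ such indices.

Put $c_0:=1/(6LK)$. Since $\omega_k\le Ks_k$, Lemma 4.2 shows that an iteration with $s_k\le c_0/\bar\Lambda$ is successful. If, moreover, $s_k<t_k$ and $k$ is not exceptional, then

$$r_{k+1}\le\bar\Lambda s_k^2/c_0. \tag{9}$$

An unsuccessful iteration has $t_k\ge s_k/2>c_0/(2\bar\Lambda)$. Therefore

$$\Delta_k\ge c_0/(4\bar\Lambda)\qquad(k\le\bar k). \tag{10}$$

Thus $r_k/t_k\le C\bar\Lambda$, and Theorem 3.5 gives the operation count. We split the iterations $k<\bar k$ at the level $\bar r:=c_0/(18\bar\Lambda^3)$.

*Case 1: $r_k>\bar r$.* Let $k$ be successful and not exceptional. Either $s_k\ge\min\{t_k,c_0/\bar\Lambda\}$, or (9) holds. In view of (10), at least one of the following is true:

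$$s_k\ge\frac{c_0}{4\bar\Lambda},\qquad s_k\ge\sqrt{\frac{c_0r_k}{2\bar\Lambda}},\qquad r_{k+1}\le\frac{r_k}2.$$

By (7), the first inequality implies $r_k-r_{k+1}\ge c\bar\Lambda^{-2}$, and the second implies $\sqrt{r_k}-\sqrt{r_{k+1}}\ge c\bar\Lambda^{-3/2}$. The third holds at most $1+\log_2(K/\bar r)$ times. Since $r_0\le K$, there are at most $C\bar\Lambda^2$ successful iterations in this case.

A success at most doubles $\Delta_k$, and a failure at least halves it. By (10), the number of failures exceeds the number of successes by at most $\log_2(4\bar\Lambda/c_0)$. So Case 1 accounts for at most $C\bar\Lambda^2$ iterations.

*Case 2: $r_k\le\bar r$.* By (7) and (10),

$$s_k\le3\bar\Lambda r_k<\min\Big\{\frac{c_0}{4\bar\Lambda},\sqrt{r_k}\Big\}\le t_k.$$

Hence the iteration is successful. Unless it is exceptional, (9) gives

$$\frac{r_{k+1}}{2\bar r}\le\Big(\frac{r_k}{2\bar r}\Big)^2. \tag{11}$$

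After $j$ such iterations the residual is at most $2^{1-2^j}r_0$. Since $r_{\bar k}>\varepsilon r_0$, we get $j\le1+\log_2\log_2(1/\varepsilon)$.

If $F$ is affine, then $\omega_k=0$. By Lemma 4.2, a single nonexceptional iteration in Case 2 would give $r_{k+1}=0$, so $j=0$ even for $\varepsilon=0$. Adding up the counts proves the theorem. □

## 5 Quadratic and Local Convergence

For small $\delta$, the next condition rules out the second alternative in (2) at all nonsolutions. It is a gradient error bound of Polyak-Łojasiewicz type.

**(C)** $\|\Phi(x^k)\|\le K\|d(x^k)\|$ for all $k$.

**Theorem 5.1** *Let (A), (B) and (C) hold. Then the following statements are true, with $C$ depending only on $K$, $\lambda$ and $\Lambda_{-1}$.*

*(a) Algorithm 4.1 stops at, or converges to, a solution $x^*$. For $\varepsilon\in(0,\frac12]$, it achieves $r_k\le\varepsilon r_0$ within $C+\log_2\log_2(1/\varepsilon)$ iterations, each of at most $Cn^3\log(2n)$ operations.*

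*(b) For all but at most $\log_2(4K)$ indices $k\ge0$,*

$$r_{k+1}\le Cr_k^2,\qquad\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2.$$

*There are no exceptions if $\Lambda_{-1}\ge2K$.*

*(c) If $F$ is affine, an exact solution is found in at most $Cn^3\log(2n)$ operations.*

**Proof.** Take $\delta:=1/(2K)$ in Theorem 4.4. By (C), the second test in (2) forces $r_k=0$. This gives (c), the counts in (a), and $r_k\to0$ if the run is infinite.

By (S.2) and (C), $\Lambda_k>\Lambda_{k-1}$ implies $\Lambda_k<4K$. Hence there are at most $\log_2(4K)$ exceptional indices, and none if $\Lambda_{-1}\ge2K$. Summing (7) shows that the iterates converge to a solution $x^*$, with $\|x^k-x^*\|\le Cr_k$.

Conversely, $r_k\le C\|x^k-x^*\|$. This follows from (B) and Lemma 2.1(b) if $\|x^k-x^*\|\le2$, and from $r_k\le K$ otherwise. It therefore suffices to prove the first inequality in (b). It is trivial if $r_{k+1}=0$. If $r_k>\bar r$, then $r_{k+1}\le r_k\le r_k^2/\bar r$. For the remaining nonexceptional indices, it is (11). □

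To compare with [12], we turn to a purely local hypothesis. We say that the *gradient error bound holds at $x^*$* if, for some $K$,

$$\|\Phi(x)\|\le K\|d(x)\|\qquad\text{for all }x\in\mathcal B\text{ near }x^*. \tag{12}$$

**Lemma 5.2** *Let $x^*$ solve (1). Suppose there is $\gamma>0$ such that, for each $x\in\mathcal B$ near $x^*$, some solution $\bar x$ and some $H\in\partial\Phi(x)$ satisfy*

$$\|x-\bar x\|\le\gamma\|\Phi(x)\|,\qquad\|\Phi(x)-H(x-\bar x)\|\le\tfrac12\|\Phi(x)\|.$$

*Then (12) holds. In particular, (12) holds if all elements of $\partial\Phi(x^*)$ have full rank.*

**Proof.** Let $g:=H^T\Phi(x)=\nabla\Psi(x)$ and $d:=d(x)$. The variational inequality for the projection gives $(g+d)^T(x+d-\bar x)\le0$. Therefore

$$\tfrac12\|\Phi(x)\|^2\le g^T(x-\bar x)\le(\|g\|+\|x-\bar x\|)\|d\|\le(\|H\|+\gamma)\|\Phi(x)\|\,\|d\|.$$

Since $\partial\Phi$ is locally bounded, (12) follows.

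Under the full rank condition, [12, Lemma 5.2] provides $\gamma$ with $\|x-x^*\|\le\gamma\|\Phi(x)\|$ near $x^*$. With $\bar x=x^*$, the second inequality then follows from semismoothness. □

Taking for $\bar x$ a nearest solution, the lemma also covers a local error bound combined with smoothness of $\Phi$, or with semismoothness that is uniform along the solution set. The next result parallels [12, Theorem 5.3], with (12) in place of the rank condition.

**Theorem 5.3** *Let (A) hold, and let $x^*$ be an accumulation point of an infinite sequence generated by Algorithm 4.1. If (12) holds at $x^*$, then:*

*(a) $x^*$ solves (1), and $x^k\to x^*$.*

*(b) For all large $k$, iteration $k$ is successful and $s_k<t_k$. The work per iteration is bounded independently of $k$.*

*(c) The convergence is Q-superlinear.*

*(d) The convergence is Q-quadratic if $F'$ is Lipschitz near $x^*$.*

**Proof.** In this proof, constants may depend on $x^*$ and on the run.

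(a) Theorem 4.3 and (12) give $\Phi(x^*)=0$, so $r_k\to0$. For $x^k$ near $x^*$, Theorem 3.5(c), (12) and $t_k\le\sqrt{r_k}\le1$ yield

$$\operatorname{pred}_k\ge c\min\{r_k,t_k\}\ge c\,t_k\sqrt{r_k}\ge\tfrac c2s_k\sqrt{r_k}.$$

Thus (8) holds with $V_k=C\sqrt{r_k}$, and $x^k\to x^*$.

(b) By (12) and (S.2), $\Lambda_k$ is eventually equal to a constant $\Lambda$. Then $s_k\le3\Lambda r_k\to0$ and $\omega_k\to0$. By Lemma 4.2, all late iterations are successful. Eventually $\Delta_k=1$ and $t_k=\sqrt{r_k}>s_k$. Since then $r_k/t_k\le1$, Theorem 3.5 bounds the work.

(c), (d) For large $k$, Lemma 4.2 gives $r_{k+1}\le18L\Lambda^2\omega_kr_k$. By (7), $\|x^{k+1}-x^*\|\le6\Lambda r_{k+1}$, and local Lipschitz continuity of $\Phi$ gives $r_k\le C\|x^k-x^*\|$. Hence

$$\|x^{k+1}-x^*\|\le C\omega_k\|x^k-x^*\|.$$

This proves (c). In the situation of (d), we also have $\omega_k=O(s_k)=O(\|x^k-x^*\|)$. □

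## 6 Applications and Comparison with the Projected Levenberg-Marquardt Method

We first verify (C) for problems of P-type, with a constant that does not involve $n$. The matrix condition below is the one used by Chen and Xiang [3]. The proof is a quantitative form of the sign argument in [8].

**Proposition 6.1** *Let $x$ be $K$-bounded. Suppose that $I-D+DF'(x)$ has an inverse of norm at most $K$ for every diagonal $D$ with entries in $[0,1]$. Then $\|\Phi(x)\|\le C\|d(x)\|$.*

**Proof.** Evaluate $N,p,q$ at $(x,F(x))$, and put $d:=d(x)$ and $v:=\nabla\Psi(x)+d$. Then

$$(p-v)+F'(x)^Tq=-d.$$

If $v_i>0$, then $d_i=l_i-x_i$. If $v_i<0$, then $d_i=u_i-x_i$. Hence $|N_i|\le|d_i|$ on $J:=\{i:v_iN_i>0\}$.

Let $\tilde q$ be $q$ with its entries in $J$ set to zero. By Lemma 2.1(c), $\|q-\tilde q\|\le C\|d\|$ and $(p_i-v_i)\tilde q_i\ge0$ for all $i$. With $\zeta:=p-v+\tilde q$, we can therefore write $\tilde q=D\zeta$ and $p-v=(I-D)\zeta$ for an admissible $D$. It follows that

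$$(I-D+DF'(x))^T\zeta=-d-F'(x)^T(q-\tilde q),$$

so $\|\zeta\|\le C\|d\|$. For $i\notin J$, Lemma 2.1(c) gives $|\zeta_i|\ge\lambda^2|N_i|/9$. Thus $\|N\|\le C\|d\|$, and Lemma 2.1(a) finishes the proof. □

Suppose that $F$ is strongly monotone, or a uniform P-function, with modulus $\alpha>0$. Given $v$, let $w:=F'(x)v$ and $\zeta:=(I-D)v+Dw$. Then $v_iw_i\le|\zeta_i|(|v_i|+|w_i|)$ for each $i$, and so

$$\alpha\|v\|^2\le(1+\|F'(x)\|)\|\zeta\|\,\|v\|.$$

The inverses in Proposition 6.1 are thus bounded by $(1+\|F'(x)\|)/\alpha$. Under (A) and (B), Theorem 5.1 therefore applies to these problems, with a constant that depends additionally only on $\alpha$.

We now look at the projected Levenberg-Marquardt iteration

$$x^{k+1}=P(x^k+p^k),\qquad(H_k^TH_k+\nu_kI)p^k=-H_k^T\Phi(x^k),\qquad H_k\in\partial\Phi(x^k),\quad\nu_k>0. \tag{13}$$

This is Algorithm 2.1 of [12]. Algorithms 3.1 and 6.1 of that paper take this step whenever it reduces $\|\Phi\|$ by a prescribed factor $\eta$. The following example shows that (12) is strictly weaker than the rank condition, and that Theorem 5.3 fails for (13).

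**Example 6.2** Let $\mathcal B=\mathbb R^2_+$ and $F(x)=(x_2-1-x_1,\,0)$. The solution $x^*=(0,1)$ is degenerate and not isolated.

Near $x^*$ we have $N_2=0$ and $\nabla\Psi=(p_1-q_1,q_1)$, so that $d=-(\min\{x_1,p_1-q_1\},\,q_1)$. Put $\gamma:=\lambda^2/27$. By Lemma 2.1(c), either $|q_1|\ge\gamma|N_1|$, or $p_1-q_1$ has the sign of $N_1$ and modulus at least $\gamma|N_1|$. Since $N_1\le x_1$, both cases give $\|d\|\ge\gamma|N_1|$. Hence (12) holds.

At $x=(0,1-s)$ with $0<s<1$, only $\Phi_1$ is locally nonzero. It is smooth there, with value $2\lambda s$ and gradient $\lambda(1,-2)$. Step (13) leads to $(0,1-s^+)$, where

$$s^+=\frac{\lambda^2+\nu_k}{5\lambda^2+\nu_k}\,s\in\Big(\frac s5,\,s\Big).$$

So no choice of $\nu_k$ gives superlinear convergence. Affine problems satisfy the usual local error bound [7]. The example thus also answers the question in [12, Remark 2.4] in the negative.

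Even under the rank condition, the bound of Theorem 5.1 is out of reach for (13).

**Theorem 6.3** *Let $n\ge1$ and $\ell\ge3$ be integers, and let $\lambda\in(0,1]$ and $\bar\nu>0$. There is a linear complementarity problem on $\mathbb R^n_+$ with $\|F'-I\|\le1/10$ and with the following property. For $x^0=0$ and any choice of $H_k$ and $\nu_k\le\bar\nu\|\Phi(x^k)\|$, iteration (13) satisfies*

$$\|\Phi(x^k)\|>3^{-n2^\ell}\|\Phi(x^0)\|\qquad\text{for }k=0,\dots,n\ell.$$

*The same holds for Algorithms 3.1 and 6.1 of [12] with $\eta\ge\frac12$ and termination tolerance zero.*

**Proof.** For numbers $b_i>0$ chosen below, let

$$F_i(x):=x_i-\sigma_i(x),\qquad\sigma_i(x):=b_i-\tfrac1{10}e_{i-1}(x),\qquad e_i(x):=b_i-x_i,\qquad e_0:=0.$$

The solution is $x^*=b$. We first study Newton's method for $f_i(x):=\phi(x_i,F_i(x))=0$.

*Step 1: The Newton map.* Suppose that all pairs $(x_i,F_i(x))$ are nonzero, and let $-(\alpha_i,\alpha_i')$ be the gradient of $\phi$ at the $i$th pair. Then $f'(x)$ is triangular and nonsingular. By homogeneity of $\phi$, the Newton iterate $x^+$ satisfies $\alpha_ix_i^++\alpha_i'F_i(x^+)=0$.

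If $x_i=0$ and $\sigma_i(x)<0$, this gives $x_i^+=0$. If $x_i=(1-\tau)\sigma_i(x)$ with $\sigma_i(x)>0$ and $\tau\in(0,1]$, it gives $x_i^+=(1-T(\tau))\sigma_i(x^+)$, where

$$T(\tau)=\frac{R-1+\tau}{2R-1+2\tau}=\frac{\tau^2}{R^2+R+\tau},\qquad R:=\sqrt{(1-\tau)^2+\tau^2}.$$

Thus $\tau^2/3\le T(\tau)\le\tau^2$ and $T(1)=1/3$. The sequence $\tau_0:=1$, $\tau_{j+1}:=T(\tau_j)$ therefore satisfies

$$\tau_j\ge3^{1-2^j},\qquad\tau_{j+1}\le\frac{\tau_j}3,\qquad\tau_{j+1}\le\frac{\tau_j}9\ \ (j\ge2),\qquad\sum_{j\ge2}\tau_j\le\frac18.$$

*Step 2: The iterates.* Let $k_i:=(i-1)\ell$, $b_1:=1$ and $e_0^k:=0$. Define, recursively in $i$ and for all $k\ge0$,

$$\sigma_i^k:=b_i-\tfrac1{10}e_{i-1}^k,\qquad x_i^k:=\big(1-\tau_{(k-k_i)_+}\big)\sigma_i^k,\qquad e_i^k:=b_i-x_i^k,\qquad b_{i+1}:=\tfrac12e_i^{i\ell}.$$

For $k\le k_i$ we have $x_i^k=0$. For $k\ge k_i$, unrolling the recursion gives

$$e_i^k=\sum_{j\le i}10^{j-i}\,b_j\,\tau_{k-k_j}\prod_{j<m\le i}(1-\tau_{k-k_m})>0. \tag{14}$$

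Note that $\sigma_1^k=b_1$ and that $\sigma_i^{k_i}=\frac45b_i$ for $i\ge2$. By induction on $i$, the numbers $\sigma_i^k$ and $x_i^k$ are nondecreasing in $k$. In particular, $x^k\ge0$, and $\frac45b_i\le\sigma_i^k\le b_i$ for $k\ge k_i$.

For $k=i\ell-1$, the indices $k-k_j$ in (14) are distinct and at least $2$. Hence

$$e_i^{i\ell}\le\tfrac19\cdot\tfrac87\,e_i^{i\ell-1}<\tfrac17e_i^{i\ell-1}. \tag{15}$$

This shows that $\sigma_{i+1}^k<0$ for $k<k_{i+1}$. By Step 1, $\{x^k\}$ is the Newton sequence from $x^0=0$, and $f$ is smooth near each $x^k$.

*Step 3: The residuals.* Let $\chi(\tau):=\phi(1-\tau,-\tau)$. This function is convex, with $\chi(0)=0$, $\chi(1)=2$ and $\chi(\tau)\ge\tau$. We have $f_i(x^k)=\sigma_i^k\chi(\tau_{k-k_i})$ for $k\ge k_i$, and $f_i(x^k)=0$ for $k<k_i$.

In each step, a nonzero component is multiplied by at most $\frac54\cdot\frac13=\frac5{12}$. A new nonzero component appears only when $k+1=i\ell$ with $i<n$. Its value is $\frac45e_i^{k+1}$. We have

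$$e_i^k=-\sum_{j\le i}10^{j-i}F_j(x^k)\le\tfrac{10}9\|f(x^k)\|,$$

because $0\le-F_j(x^k)\le f_j(x^k)$ for $j\le i$. By (15), the new component is at most $\frac8{63}\|f(x^k)\|$. Altogether,

$$\|f(x^{k+1})\|\le0.44\,\|f(x^k)\|. \tag{16}$$

On the other hand, (14) gives $b_{i+1}\ge\tau_\ell b_i/2$, and $\|f(x^0)\|=2$. Therefore

$$\frac{\|f(x^{n\ell})\|}{\|f(x^0)\|}\ge\frac25b_n\tau_\ell\ge\frac45\Big(\frac{\tau_\ell}2\Big)^n\ge\frac65\,3^{-n2^\ell}. \tag{17}$$

*Step 4: Passage to (13).* Replace $b$ by $\vartheta b$ with $\vartheta\in(0,1]$, and use the variable $\xi:=x/\vartheta$. Near the points from Step 2, the two blocks of $\Phi(\vartheta\xi)/\vartheta$ are $\lambda f(\xi)$ and $O(\vartheta)$. Those of any $H\in\partial\Phi(\vartheta\xi)$ are $\lambda f'(\xi)$ and $O(\vartheta)$. Also $\nu_k=O(\vartheta)$.

The Newton matrices are nonsingular, and the Newton iterates are feasible. By induction on $k\le n\ell$, the rescaled iterates of (13) converge to those of Step 2 as $\vartheta\to0$, uniformly in the admissible $H_k$ and $\nu_k$. For small $\vartheta$, (16) and (17) give the asserted lower bound. They also show that each of the first $n\ell$ steps reduces $\|\Phi\|$ by a factor less than $\frac12$. The two globalized algorithms therefore take all these steps. □

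For a given small $\varepsilon$, the methods of [12] can thus need more than

$$n\Big\lfloor\log_2\frac{\log_3(1/\varepsilon)}n\Big\rfloor$$

iterations to reduce the residual by the factor $\varepsilon$. The problems in Theorem 6.3 are strongly monotone with modulus $9/10$, and the components of their solutions lie in $(0,1]$. By the natural residual error bound for strongly monotone problems [7] and Proposition 6.1, they satisfy (B) and (C) with a constant $K$ that depends only on $\lambda$. On these problems, Algorithm 4.1 needs at most $C+\log_2\log_2(1/\varepsilon)$ iterations.

## 7 Final Remarks

For the complementarity system of [12], we have obtained a global iteration bound with doubly logarithmic dependence on the residual tolerance, assuming only the bounds in (B). Under a gradient error bound, it yields Q-quadratic convergence with a constant that is independent of the dimension and of degeneracy.

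The results have some limits. They use the structure $\Phi(x)=\Theta(x,F(x))$, so they do not cover the abstract semismooth systems that [12] also treats. Fast convergence to a solution is proved under (C) or (12), not under the usual distance error bound alone. The operation counts refer to exact real arithmetic. Compared with one dense Levenberg-Marquardt step, they contain an extra logarithm and a factor that depends on $K$ and $\delta$. Rounding errors and practical performance have not been studied.
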